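# SIMULTANEOUS ESTIMATION OF EIGENVALUES: A PROOF WITHOUT MATRIX INTEGRALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey (1988) showed that, under a sum of squared error loss, a multiple of the eigenvalues of a $p\times p$ Wishart matrix with $k$ degrees of freedom is improved by a suitable shift proportional to their geometric mean, except for one value of the multiplier. This theorem is proved here, with its full range of constants and for every $k>p-1$, from Gram-Schmidt orthogonalization and the moments of one chi-square variable. No integral over matrices is evaluated. The same argument handles the trace. It also handles the precision matrix and the two sample problem when the matrix being inverted has more than $p+3$ degrees of freedom.

*Key words and phrases:* Wishart distribution, eigenvalues, geometric mean, Gram-Schmidt process, squared error loss.

## 1. Introduction and summary

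This note concerns estimation of the eigenvalues $\lambda_1\ge\cdots\ge\lambda_p>0$ of $\Sigma$ from the eigenvalues $l_1\ge\cdots\ge l_p$ of

$$S\sim W_p(k,\Sigma),\qquad k>p-1,$$

under the loss

$$L(a,\lambda)=\sum_{i=1}^p(a_i-\lambda_i)^2. \tag{1.1}$$

For $c>0$, the estimators to be compared have components

$$\delta_i^c=cl_i\qquad\text{and}\qquad \delta_i=cl_i-b\prod_{j=1}^p l_j^{1/p}. \tag{1.2}$$

The main result of Dey (1988), his Theorem 2.1, gives an interval of values of $b$ for which $\delta$ dominates $\delta^c$, assuming $k>p+1$. Our purpose is to prove it more simply.

Shifts by a geometric mean were used for gamma scale parameters by Das Gupta (1986); see also Dey and Gelfand (1987). DasGupta (1989) obtained a distribution-free inadmissibility theorem with applications to eigenvalues in elliptical models. Jin (1993) gave further dominating estimators under quadratic loss, and Sheena and Takemura (2009) found an admissible estimator under a scale invariant loss. We know DasGupta (1989) only from its abstract and Jin (1993) only through Sheena and Takemura (2009). The simplest earlier proof of the theorem known to us is Dey's own.

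That proof rests on two lemmas, which compute $E|S|^\alpha$ and $E(|S|^\alpha S)$ by integrating over positive definite matrices. They require the Wishart density, the multivariate gamma integral, and the mean of a Wishart law with $k+2/p$ degrees of freedom. For $p\ge3$ and integer $k$ this last number is fractional, so the mean cannot be read off from a normal sample.

None of these tools is needed. A Gram determinant is a product of squared heights, and *each diagonal entry of the Gram matrix is itself one of these factors, if its vector is taken first*. For normal vectors the heights are independent. The cross term in the risk therefore comes from raising one exponent of one chi-square variable by one, and the theorem reduces to $\Gamma(x+1)=x\Gamma(x)$.

The independence of the heights is classical. It is the diagonal part of the decomposition of Bartlett (1933), and it is a standard route to the determinant moments of Wilks (1932); see Muirhead (1982, Section 3.2). We prove it in a few lines. It is only the first step in the usual derivation of the Wishart density, and we need none of the later steps. The expansion of the loss and the final use of the arithmetic-geometric mean inequality are Dey's. Our contribution is the shortcut between these two steps.

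Section 2 contains the proof, which for integer $k$ is complete with Theorem 2.1, and then treats the precision matrix and the trace. Section 3 treats two samples. Section 4 gives some exact numerical values.

## 2. Domination results for eigenvalues and trace of $\Sigma$

We take $k$ to be an integer until Remark 2.1, which covers all other $k>p-1$. Thus $S=X'X$, where the $k$ rows of $X$ are independent $N_p(0,\Sigma)$ vectors. Rotating these vectors does not change the $l_i$, so we may assume $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. The columns of $X$ are then $\sqrt{\lambda_j}\,z_j$, where $z_1,\dots,z_p$ are independent $N_k(0,I)$ vectors. Put

$$W=(z_i'z_j),\qquad H=|W|^{1/p},\qquad g=|\Sigma|^{1/p},\qquad \bar\lambda=p^{-1}\operatorname{tr}\Sigma .$$

Then

$$\sum_i l_i=\sum_i\lambda_iW_{ii},\qquad \prod_i l_i^{1/p}=gH. \tag{2.1}$$

The only integral we use is the following. If $V\sim\chi^2_\nu$ and $\nu+2a>0$, then

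$$EV^a=2^a\,\frac{\Gamma(\nu/2+a)}{\Gamma(\nu/2)},\qquad\text{and hence}\qquad EV^{a+1}=(\nu+2a)EV^a. \tag{2.2}$$

To state the theorem in Dey's notation, write

$$c_{p,k}=2^{pk/2}\pi^{p(p-1)/4}\prod_{j=1}^p\Gamma\Big(\frac{k-j+1}{2}\Big).$$

**LEMMA 2.1.** *Let $V_j$ be the squared distance from $z_j$ to the span of $z_1,\dots,z_{j-1}$. The leading $j\times j$ minor of $W$ is $V_1\cdots V_j$, and the $V_j$ are independent with $V_j\sim\chi^2_{k-j+1}$.*

PROOF. Subtracting from a vector a combination of earlier vectors changes no leading minor of the Gram matrix. Gram-Schmidt orthogonalization turns $W$ into $\operatorname{diag}(V_1,\dots,V_p)$ by such steps, which proves the first assertion. Given $z_1,\dots,z_{j-1}$, which are almost surely linearly independent, $V_j$ is the squared length of the projection of $z_j$ on a subspace of dimension $k-j+1$. Its conditional law is therefore $\chi^2_{k-j+1}$, whatever the earlier vectors are. This proves the second assertion. ∎

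We can now prove Dey's theorem. The single condition on $b$ below comprises both of his cases, $d>0$ and $d<0$.

**THEOREM 2.1.** *Let $k>p-1$ and $c>0$, and set*

$$d=c(k+2/p)-1,\qquad b_0=2d\,\frac{c_{p,k+2/p}}{c_{p,k+4/p}} .$$

*If $d\ne0$ and $b$ lies strictly between $0$ and $b_0$, then under the loss (1.1), $\delta$ has strictly smaller risk than $\delta^c$ for every positive definite $\Sigma$.*

PROOF. Both risks are finite by (2.1), since $0<l_i\le\operatorname{tr}S$. By Lemma 2.1, $H=\prod_jV_j^{1/p}$, so (2.2) gives

$$m_r:=EH^r=c_{p,k+2r/p}/c_{p,k},\qquad r=1,2.$$

Thus $b_0=2dm_1/m_2$.

Multiplying $H$ by $W_{11}=V_1\sim\chi^2_k$ raises the exponent of $V_1$ from $1/p$ to $1+1/p$ and leaves the other factors alone. So (2.2) gives $E(W_{11}H)=(k+2/p)m_1$. Permuting $z_1,\dots,z_p$ changes neither $H$ nor their joint law. Hence

$$E(W_{ii}H)=(k+2/p)m_1,\qquad i=1,\dots,p. \tag{2.3}$$

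Expanding the squares in (1.1) and using (2.1) and (2.3), we find that the risk of $\delta$ minus that of $\delta^c$ is

$$\Delta=pb^2g^2m_2-2bg\sum_i\lambda_iE[(cW_{ii}-1)H]=pgm_2\,(b^2g-bb_0\bar\lambda). \tag{2.4}$$

The hypothesis says that $0<b^2<bb_0$, and the arithmetic-geometric mean inequality says that $g\le\bar\lambda$. Therefore $\Delta<0$. ∎

*Remark 2.1.* For non-integer $k>p-1$, the law $W_p(k,\Sigma)$ is defined by extending the formula for the density, which is proportional to $|S|^{(k-p-1)/2}\exp(-\operatorname{tr}\Sigma^{-1}S/2)$. In other words, it is $W_p(p,\Sigma)$ reweighted in proportion to $|S|^{(k-p)/2}$. So make the construction above with $p$ rows, and apply this weight. A nonsingular linear transformation of the rows changes the weight only by a constant, so the reduction to diagonal $\Sigma$ stands. The weight is unchanged when the $z_j$ are permuted or change sign. Being proportional to $\prod_jV_j^{(k-p)/2}$, it keeps the $V_j$ independent and turns $\chi^2_{p-j+1}$ into $\chi^2_{k-j+1}$. Thus Lemma 2.1 and all the proofs in this paper hold without change.

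*Remark 2.2.* Formula (2.4) also shows that the interval cannot be lengthened. At $\Sigma=I$ we have $\Delta=pm_2\,b(b-b_0)$, which is positive for every $b$ outside the closed interval with ends $0$ and $b_0$. At $b=b_0\ne0$ we have $\Delta\le0$, with equality only when $\Sigma$ is a multiple of $I$. Hence, for $p\ge2$, $\delta$ dominates $\delta^c$ if and only if $0<b^2\le bb_0$.

For the precision matrix, the last height takes the place of the first. The condition on $k$ in the next theorem ensures finite risks.

**THEOREM 2.2.** *Let $k>p+3$ and $c>0$, and suppose that $d=c/(k-p-1-2/p)-1\ne0$. Let $b$ lie strictly between $0$ and $2d\,c_{p,k-2/p}/c_{p,k-4/p}$. For estimating $(\lambda_1^{-1},\dots,\lambda_p^{-1})$ under a sum of squared error loss, the estimator with components $cl_i^{-1}-b|S|^{-1/p}$ has strictly smaller risk than that with components $cl_i^{-1}$, for every positive definite $\Sigma$.*

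PROOF. Cramer's rule and Lemma 2.1 give $(W^{-1})_{pp}=1/V_p$, where $V_p\sim\chi^2_{k-p+1}$. Since $k-p+1>4$, this entry is square integrable, and by symmetry so is every diagonal entry of $W^{-1}$. The risks are therefore finite. By (2.2) and symmetry,

$$m_{-r}:=EH^{-r}=\frac{c_{p,k-2r/p}}{c_{p,k}}\quad(r=1,2),\qquad E[(W^{-1})_{ii}H^{-1}]=\frac{m_{-1}}{k-p-1-2/p}. \tag{2.5}$$

Now (2.1), (2.4) and the conclusion hold with $l_i,\lambda_i,W,H,m_r$ replaced by $l_i^{-1},\lambda_i^{-1},W^{-1},H^{-1},m_{-r}$, and with $b_0=2dm_{-1}/m_{-2}$. ∎

For the trace, the argument gives an interval $p$ times as long as that stated in Theorem 2.3 of Dey (1988).

**THEOREM 2.3.** *Let $k$, $c$, $d\neq0$ and $b_0$ be as in Theorem 2.1, and let $b$ lie strictly between $0$ and $pb_0$. For estimating $\operatorname{tr}\Sigma$ under squared error loss, $c\operatorname{tr}S-b|S|^{1/p}$ has strictly smaller risk than $c\operatorname{tr}S$, for every positive definite $\Sigma$.*

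PROOF. The cross term is the same as in (2.4), while the square of the shift occurs once instead of $p$ times. The risk difference is thus $gm_2(b^2g-pbb_0\bar\lambda)$, which is negative. ∎

## 3. Domination results for eigenvalues of $\Sigma_1\Sigma_2^{-1}$

Let $S_1\sim W_p(k_1,\Sigma_1)$ and $S_2\sim W_p(k_2,\Sigma_2)$ be independent. Denote the ordered eigenvalues of $S_1S_2^{-1}$ by $f_i$, and those of $\Sigma_1\Sigma_2^{-1}$ by $\eta_i$.

**THEOREM 3.1.** *Let $k_1>p-1$, $k_2>p+3$ and $c>0$, and set*

$$d=c\,\frac{k_1+2/p}{k_2-p-1-2/p}-1,\qquad b_1=2d\,\frac{c_{p,k_1+2/p}\;c_{p,k_2-2/p}}{c_{p,k_1+4/p}\;c_{p,k_2-4/p}} .$$

*Suppose that $d\ne0$ and that $b$ lies strictly between $0$ and $b_1$. Under the loss $\sum_i(a_i-\eta_i)^2$, the estimator with components $cf_i-b\prod_jf_j^{1/p}$ has strictly smaller risk than that with components $cf_i$, for all positive definite $\Sigma_1,\Sigma_2$.*

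PROOF. A common nonsingular linear transformation of the two samples changes neither the $f_i$ nor the $\eta_i$. So we may take $\Sigma_1=\operatorname{diag}(\eta_1,\dots,\eta_p)$ and $\Sigma_2=I$. Define $W$, $H$ and $g$ from $S_1$ as in Section 2, and put $K=H|S_2|^{-1/p}$. Then

$$\prod_if_i^{1/p}=gK,\qquad \sum_if_i=\sum_{i,j}\sqrt{\eta_i\eta_j}\;W_{ij}(S_2^{-1})_{ji}.$$

The risks are finite because $\sum_if_i\le\operatorname{tr}S_1\operatorname{tr}S_2^{-1}$, a product of independent square integrable variables.

Replacing $z_i$ by $-z_i$ shows that $E(W_{ij}H)=0$ for $i\ne j$. By independence, (2.3) and (2.5), it follows that

$$E\Big[K\sum_i(cf_i-\eta_i)\Big]=d\,EK\sum_i\eta_i,\qquad b_1=2d\,\frac{EK}{EK^2}.$$

With $\bar\eta=p^{-1}\sum_i\eta_i\ge g$, the risk difference is $pg\,EK^2\,(b^2g-bb_1\bar\eta)$, which is negative. ∎

*Remark 3.1.* The factor $c_{p,k_2-2/p}$ in $b_1$ is missing from the printed statement of Theorem 3.1 of Dey (1988), although it appears in the proof given there.

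## 4. Numerical illustration

Take $p=2$ and the maximum likelihood choice $c=1/k$. Then $m_1=k-1$, $m_2=k(k-1)$ and $b_0=2/k^2$. At $\Sigma=I$ the best shift is $b=1/k^2$, for which (2.4) gives $\Delta=-2(k-1)/k^3$. The risk of $\delta^c$ at that point is $E\operatorname{tr}(W/k-I)^2=6/k$. The percentage improvement is therefore exactly $100(k-1)/(3k^2)$.

Table 1. Largest percentage improvement of (1.2) for $p=2$, $c=1/k$, $\Sigma=I$.

| $k$ | 4 | 10 | 25 |
|---|---|---|---|
| Improvement | 6.25 | 3.00 | 1.28 |

These values refer to the estimator (1.2) without truncation at zero. They are smaller than the corresponding Monte Carlo figures in Dey (1988), which were based on 100 replications.
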